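\documentclass[10pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Err}{\operatorname{Err}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}

\title{Sharp stability thresholds for self-sampled, time-weighted residual losses for Fokker-Planck transition densities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Normalizing-flow solvers for Fokker-Planck equations often evaluate the residual on samples from the model itself. For Dirac initial data, Zeng, Wan, Wang, Nobile and Zhou also damp it by a power of time. We determine when a small loss of this kind forces a small error. Consider a diffusion in $\R^d$ with constant non-degenerate noise and smooth Lipschitz drift, and weight the squared residual of a density $q$ by $t^{(1+\kappa)d/2+\alpha}q^\kappa$, where $\kappa\ge0$. In every dimension, this loss controls the total variation error if and only if $\kappa<1$ and $\alpha<1$. For bounded drifts the estimate holds with every H\"older exponent below $1/(2+\kappa)$, and this number cannot be increased. The self-sampled loss of Zeng et al.\ has $(\kappa,\alpha)=(1,2)$ and fails for two independent reasons. Its time weight lets the model change its initial state at vanishing cost, and self-sampling does not detect absorbing walls. If the time weight is corrected and uniform samples from a box are added, the worst-case error at vanishing loss is exactly the exit probability of the box. Taking $\kappa=\alpha=1/2$ removes both defects, with the same architecture and the same samples.
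\end{abstract}

\section{Introduction}

The transition probability density function (PDF) of a stochastic differential equation (SDE) solves the Fokker-Planck equation (FPE) with a Dirac initial condition. Once it has been approximated, solutions for other initial distributions follow by integration. When no reference solution is available, the main evidence for the accuracy of a learned transition PDF is its residual loss. It is therefore useful to know what a small loss implies.

On an unbounded domain, the residual has to be sampled where the mass is. A common strategy is to draw collocation points from the current approximation \cite{TWL,FZZ,Torres,CZ}. Zeng et al.\ \cite{Z} apply it to transition PDFs. Their conditional normalizing flow is the identity at $t=0$ and has the law of a linearized SDE as its base, so that the Dirac condition holds for all parameters. They weight the squared residual by $t^{d/2+2}$ at uniformly sampled points and by $t^{d+2}$ at points sampled from the flow. These powers come from upper bounds on the residual, which ensure that the loss is finite. Whether the loss bounds the error is not considered there.

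The existing estimates that we know of concern other losses. Bounds for physics-informed approximations of Kolmogorov and Fokker-Planck equations \cite{DM,Kong} measure the residual on a fixed domain, in norms that do not depend on the approximation. Bounds under the model's own distribution are available for velocity or score residuals \cite{Shen,BV,WL}, which do not become small merely because the density does. Failures of the usual $L^2$ loss have been proved for Hamilton-Jacobi-Bellman equations \cite{Wang} and for the BGK model \cite{Ko}. In our problem the equation is linear, and the difficulty comes from the norm. A weight $q^\kappa$ with $\kappa>0$ degenerates exactly where the model $q$ has lost mass.

In this work, we ask how strongly the weight may follow the model, and how fast it may vanish at $t=0$, before the loss stops controlling the error. For weights $t^{(1+\kappa)d/2+\alpha}q^\kappa$ the answer is
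\begin{equation}\label{eq:answer}
\text{the loss controls the total variation error}\quad\Longleftrightarrow\quad \kappa<1\ \text{ and }\ \alpha<1 .
\end{equation}
The results consist of four parts.

First, we show that for $\alpha\ge1$ a density can satisfy the Dirac condition and then switch, at arbitrarily small cost, to the transition PDF of any other initial state. For the value $\alpha=2$ of \cite{Z}, we give explicit parameters of the architecture used there for which the loss tends to zero and the error tends to one. We also show that this architecture has finite loss for every $\alpha>0$.

Second, we show that sampling from the model, $\kappa=1$, is critical and fails by a logarithm, whatever the power of time. The loss does not detect an absorbing wall. As a consequence, adding a self-sampled term to a uniform loss on a box does not improve the worst-case error at vanishing loss. For $\alpha<1$, that error equals the probability that the diffusion has left the box.

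Third, we prove stability for all $\kappa<1$ and $\alpha<1$, with the optimal exponent up to its endpoint when the drift is bounded. This is the main result. We regard the residual as a killing rate and estimate the killed mass with an energy of the form $\int h^k|\nabla h|^2$, $0<k<1$. The integration by parts behind this energy belongs to the theory of first-order entropies \cite{JM}. Without killing, it gives the concavity along the heat flow of Tsallis entropies of order $2+k\le3$; see \cite{Hung} for one dimension and \cite{Sun} for higher dimensions. We use a forced and localized version, relative to the heat kernel, and pass to general drifts by Girsanov's theorem.

Fourth, we obtain a modified loss that bounds the error of the learned solution operator. We also prove a conditional estimate for the original loss, which identifies the additional bounds on the model under which it is reliable.

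Section~\ref{sec:setup} defines the losses and reformulates the error in terms of killing. Sections~\ref{sec:time} and~\ref{sec:sampling} treat the time weight and the sampling measure. Section~\ref{sec:operator} contains the consequences for operator learning, and Section~\ref{sec:conclusion} discusses the scope of the results. All proofs are in the Appendix.

\section{Problem setup and reformulation}\label{sec:setup}

As in the theoretical results of \cite{Z}, the diffusion matrix is constant and non-degenerate and the drift has a bounded gradient. After a linear change of space and time, the SDE reads
\begin{equation}\label{eq:sde}
\mathrm{d}X_t=f(X_t)\dd t+\sqrt2\dd W_t,\qquad X_0=x_0,\qquad 0\le t\le1 .
\end{equation}
We assume throughout that $f\in C^\infty(\R^d;\R^d)$ and $\|\nabla f\|\le C_f$. The transition PDF $p=p(x,t|x_0)$ satisfies $r[p]=0$, where
\[
r[q]=\partial_tq-\Delta q+\nabla\cdot(fq).
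\]
Let $\Gamma_t(x)=(4\pi t)^{-d/2}e^{-|x|^2/4t}$ and $\gamma=\Gamma_1$. A smooth positive function $q$ on $\R^d\times(0,1]$ is called \emph{admissible} if each $q(\cdot,t)$ is a PDF and
\begin{equation}\label{eq:adm}
t^{d/2}q(x_0+\sqrt t\,y,t)\to\gamma(y)\quad\text{locally uniformly as }t\to0 .
\end{equation}
This is a strong form of the Dirac condition. It holds for the flows of \cite{Z}, by Proposition~\ref{prop:finite} below. It also holds for $p$. Indeed, the parabolic rescalings of $p$ have unit mass and solve FPEs whose drifts tend to zero locally smoothly, so interior estimates turn their weak convergence into \eqref{eq:adm}.

For $\kappa\ge0$ and $\alpha\in\R$, define the loss and the total variation error by
\begin{align}
\cL_{\kappa,\alpha}(q)&=\int_0^1t^{(1+\kappa)\frac d2+\alpha}\int_{\R^d}|r[q]|^2q^\kappa\dd x\dd t,\label{eq:loss}\\
\Err(q,t)&=\frac12\int_{\R^d}|p-q|\dd x=1-\int_{\R^d}\min(p,q)\dd x .
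\end{align}
We write $\cL^\Omega_{0,\alpha}$ when $\kappa=0$ and the inner integral is restricted to $\Omega$. A loss is \emph{stable} if $\sup_t\Err(q_n,t)\to0$ for every admissible sequence whose loss tends to zero.

At a fixed point of the adaptive sampling in \cite{Z}, the collocation measure is a mixture of $q$ and the uniform measure on a bounded domain $\Omega$. For a given $x_0$, the expected training loss then lies between two constant multiples of
\begin{equation}\label{eq:original}
\cL^\Omega_{0,2}(q)+\cL_{1,2}(q).
\end{equation}

Since $p$ and $q$ have equal mass, it suffices to bound the mass that the residual destroys. The next statement makes this precise.

\begin{proposition}\label{prop:killing}
Let $q$ be admissible, let $B$ be a ball, and let $0<s<1$. Suppose that $u_s\in C_c^\infty(B)$ satisfies $0\le u_s\le\min(p,q)(\cdot,s)$, and that $V\ge|r[q]|/q$ is smooth on $\overline B\times[s,1]$. Let $w$ solve
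\[
r[w]=-Vw\ \text{ in }B\times(s,1],\qquad w|_{\partial B}=0,\qquad w(\cdot,s)=u_s .
\]
Then $0\le w\le\min(p,q)$, and $\Err(q,t)\le1-\int_Bw(x,t)\dd x$ for $s\le t\le1$.
\end{proposition}
\noindent The proof is in Appendix~\ref{app:killing}.

\subsection{Notation and standard estimates}
The open ball of radius $R$ about the origin is $B_R$, and $\tau_D$ is the first exit time of \eqref{eq:sde} from $D$. Constants $C$ may change from line to line. We fix a smooth nonincreasing function $\phi$ with $\phi=1$ on $(-\infty,1]$ and $\phi=0$ on $[2,\infty)$.

Besides classical parabolic regularity and maximum principles, we use two density bounds. Uniformly for $x_0$ in bounded sets,
\begin{equation}\label{eq:gauss}
p(x,t|x_0)\le Ct^{-d/2}e^{-|x-x_0|^2/(Ct)},\qquad 0<t\le1 .
\end{equation}
This is the upper bound of \cite{MPZ}. The Gaussian there is centered on the deterministic flow, which is within $O(t)$ of $x_0$. Next, if $f$ is replaced by a measurable drift $b(x,t)$ with $|b|\le F$, where $F\ge1$, then the transition PDF $p^b$ satisfies
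\begin{equation}\label{eq:aronson}
p^b(x,t|x_0)\le C_dF^dt^{-d/2},\qquad0<t\le1 .
\end{equation}
For $F=1$ this is Aronson's bound \cite{Aronson}. The general case follows by scaling and the Chapman-Kolmogorov equation.

\section{The time weight}\label{sec:time}

The model of \cite{Z} is $q(x,t)=\hat p(T(x,t),t)\det\nabla T(x,t)$. Here $\hat p$ is the Gaussian transition PDF of \eqref{eq:sde} with $f$ linearized at $x_0$, and $T$ is a finite composition of coupling layers
\begin{equation}\label{eq:layer}
(y_1,y_2)\mapsto\Big(y_1,\ y_2\odot\big(1+\beta\tanh(t\,\mathsf s)\big)+e^{\zeta}\odot\tanh(t\,\mathsf q)\Big),\qquad0<\beta<1 .
\end{equation}
The pair $(\mathsf s,\mathsf q)$ is the output of a network with inputs $(y_1,x_0,t)$, Fourier features and SiLU activations. All its derivatives have at most polynomial growth. We call such a $q$ a \emph{coupling flow}.

\subsection{Does the loss remember the initial state?}

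Imposing the Dirac condition exactly does not prevent the model from abandoning it immediately afterwards.

\begin{proposition}\label{prop:switch}
Let $\kappa\ge0$.
\begin{enumerate}
\item[(i)] Let $\alpha\ge1$ and $x_1\in\R^d$. For $0<s<1/2$ there is an admissible $q$, the same for all $\kappa$ and $\alpha$, such that
\[
q(\cdot,t)=p(\cdot,t|x_1)\ \text{ for }t\ge s,\qquad \cL_{\kappa,\alpha}(q)\le\frac{C}{\log(1/s)},
\]
with $C$ independent of $s$. In particular, $\cL_{\kappa,\alpha}$ is not stable.
\item[(ii)] Let $f=0$ and $d\ge2$. There are coupling flows $q_K$ with $K$ nontrivial layers and constant network outputs such that, for all $x_0$,
\[
\cL_{\kappa,2}(q_K)\le C_\kappa K^{-1/2},\qquad \lim_{K\to\infty}\Err(q_K,t)=1\ \text{ for every }t\in(0,1].
\]
They do not depend on $\kappa$, so the loss \eqref{eq:original} also tends to zero.
\end{enumerate}
\end{proposition}
\noindent The proof is in Appendix~\ref{app:switch}.

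\subsection{How much damping does the architecture need?}

The value $\alpha=2$ compensates for the residual of a general Gaussian whose covariance is of order $t$ \cite[Proposition~5]{Z}. Coupling flows do better by one power of $t$, for all values of their parameters.

\begin{proposition}\label{prop:finite}
Every coupling flow $q$ is admissible and satisfies, for each $\kappa\ge0$,
\[
\int_{\R^d}|r[q]|^2q^\kappa\dd x=O\big(t^{-(1+\kappa)\frac d2-1}\big),\qquad 0<t\le1 .
\]
Hence $\cL_{\kappa,\alpha}(q)<\infty$ for all $\alpha>0$.
\end{proposition}
\noindent The proof is in Appendix~\ref{app:finite}.

Thus the range $0<\alpha<1$ gives a finite loss and avoids the obstruction of Proposition~\ref{prop:switch}.

\section{The sampling measure}\label{sec:sampling}

\subsection{What does self-sampling miss?}

A scaling calculation suggests the threshold in $\kappa$. Near a flat absorbing wall, the density is proportional to the positive part of the normal coordinate. Rounding the corner over a width $\delta$ creates a residual of size $\delta^{-1}$ where the density has size $\delta$. The cost is of order $\delta^{\kappa-1}$. At $\kappa=1$ this does not depend on $\delta$, and it can be made small by spreading the rounding over many scales. This is the classical device used to show that a point in the plane has zero capacity.

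\begin{proposition}\label{prop:wall}
Let $\kappa\ge1$ and $\alpha'\in\R$.
\begin{enumerate}
\item[(i)] There are admissible $q_n$ with $\cL_{\kappa,\alpha'}(q_n)\to0$ and $\Err(q_n,t)\to1$ for every $t\in(0,1]$.
\item[(ii)] Let $\Omega$ be a bounded open convex set containing $x_0$, and let $\alpha<1$. For every $t\in(0,1]$,
\begin{equation}\label{eq:floor}
\lim_{\epsilon\downarrow0}\ \sup\Big\{\Err(q,t):\ q\text{ admissible},\ \cL^\Omega_{0,\alpha}(q)+\cL_{\kappa,\alpha'}(q)\le\epsilon\Big\}=\PP(\tau_\Omega\le t).
\end{equation}
The limit is unchanged if the term $\cL_{\kappa,\alpha'}$ is deleted.
\end{enumerate}
\end{proposition}
\noindent The proof is in Appendix~\ref{app:wall}.

The right side of \eqref{eq:floor} counts all paths that have left $\Omega$, including those that have returned. It can be much larger than the mass of $p(\cdot,t)$ outside $\Omega$. The densities constructed in the proof coincide with $p$ on an initial time interval, so the failure is unrelated to the Dirac singularity.

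\subsection{Every tempered weight is stable}

The scaling calculation only concerns flat, stationary walls. To prove stability, one must also exclude rough walls, moving walls and every other way of removing mass where $q$ is small. The following result shows that none of them lowers the threshold.

\begin{proposition}\label{prop:stable}
Let $0\le\kappa<1$ and $\alpha<1$, and let $\Omega_0\subset\R^d$ be bounded. There are $\theta\in(0,1/2]$ and $C<\infty$, depending only on $d,f,\kappa,\alpha,\Omega_0$, such that
\begin{equation}\label{eq:stable}
\sup_{0<t\le1}\Err(q,t)\le C\,\cL_{\kappa,\alpha}(q)^\theta
\end{equation}
for every $x_0\in\Omega_0$ and every admissible $q$. If $f$ is bounded, \eqref{eq:stable} holds for each $0<\theta<1/(2+\kappa)$, with $C$ depending also on $\theta$. For $f=0$, it fails for each $\theta>1/(2+\kappa)$.
\end{proposition}
\noindent The proof is in Appendix~\ref{app:stable}.

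No quantitative bound on $q$, its derivatives or its moments is assumed. Propositions~\ref{prop:switch}(i), \ref{prop:wall}(i) and~\ref{prop:stable} together prove \eqref{eq:answer}.

\section{Consequences for operator learning}\label{sec:operator}

Taking $\kappa=\alpha=1/2$ gives
\begin{equation}\label{eq:new}
\cL_{\frac12,\frac12}(q)=\int_0^1t^{\frac{3d}4+\frac12}\ \E_{x\sim q(\cdot,t)}\left[\frac{|r[q](x,t)|^2}{\sqrt{q(x,t)}}\right]\mathrm{d}t .
\end{equation}
This loss needs only samples and density values of the flow. It is finite for all network parameters by Proposition~\ref{prop:finite}, and stable by Proposition~\ref{prop:stable}. For bounded drifts, such as the Bene\v{s} drift tested in \cite{Z}, every exponent $\theta<2/5$ is allowed.

\begin{proposition}\label{prop:operator}
In the setting of Proposition~\ref{prop:stable}, let $\Omega_0$ be measurable and let $q(\cdot,\cdot|x_0)$, $x_0\in\Omega_0$, be a jointly measurable family of admissible densities. For every PDF $p_0\in L^2(\Omega_0)$ and $t\in(0,1]$,
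\[
\left\|\int_{\Omega_0}(p-q)(\cdot,t|x_0)\,p_0(x_0)\dd x_0\right\|_{L^1}\le C\|p_0\|_{L^2}\left(\int_{\Omega_0}\cL_{\kappa,\alpha}\big(q(\cdot,\cdot|x_0)\big)\dd x_0\right)^{\theta}.
\]
\end{proposition}
\noindent The proof is in Appendix~\ref{app:operator}.

The negative results do not contradict the accurate computations reported in \cite{Z}. One counterexample changes very fast near $t=0$, and the other sends mass to infinity. If both behaviors are excluded, the original loss does control the error.

\begin{proposition}\label{prop:conditional}
Let $q$ be admissible, with $\Err(q,t)\le M_0\sqrt t$ and $\int|x|^2q(x,t)\dd x\le M_0$ for $0<t\le1$. Then
\[
\sup_{0<t\le1}\Err(q,t)\le C(d,C_f,M_0)\,\cL_{1,2}(q)^{1/(3d+6)} .
\]
\end{proposition}
\noindent The proof is in Appendix~\ref{app:operator}. We do not claim that this exponent is optimal.

\section{Conclusion}\label{sec:conclusion}

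We have classified the losses \eqref{eq:loss}: they are stable exactly when $\kappa<1$ and $\alpha<1$. Both thresholds are independent of the dimension and the drift. Plain self-sampling lies on the boundary of the stable range, and the loss \eqref{eq:new} lies inside it.

The results concern exact integrals and constant diffusion. They do not address quadrature error or the behavior of the optimizer, and we have not tested \eqref{eq:new} numerically. The counterexample of Proposition~\ref{prop:switch}(ii) is a coupling flow, whereas the others are only shown to be admissible densities. The endpoint $\theta=1/(2+\kappa)$, the best exponent for unbounded drifts, and state-dependent diffusion are left open.

\appendix

\section{Proof of Proposition~\ref{prop:killing} and choice of the data}\label{app:killing}

\begin{proof}
We have $r[q]+Vq\ge0$ and $r[p]+Vp\ge0$. Both functions dominate $w$ on the parabolic boundary of $B\times(s,1]$, and the coefficients are bounded on this cylinder. The comparison principle gives $0\le w\le\min(p,q)$. The error bound follows by integration.
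\end{proof}

We shall always apply the proposition with the following data. Translate so that $x_0=0$, and fix $R\ge1$ and $0<\eta<1/2$. Choose $h_0\in C_c^\infty(\R^d)$ with $0\le h_0\le1-\eta$ and
\[
I(h_0):=\int\big(1-h_0+|\nabla h_0|^2\big)\gamma\dd y\le2\eta .
\]
By \eqref{eq:adm} for $p$ and $q$, there is $s\in(0,\eta)$ such that $u_s=\Gamma_s\,h_0(\cdot/\sqrt s)$ is supported in $B_1$ and lies below $\min(p,q)(\cdot,s)$. Take $B=B_R$ and $V=(r[q]^2/q^2+\delta^2)^{1/2}$. As $\delta\to0$, we have $V^2q^2\to r[q]^2$ uniformly on $\overline B_R\times[s,1]$. We choose $\delta>0$ so small that replacing $r[q]^2$ by $V^2q^2$ on this cylinder increases the loss under consideration by at most $\eta$.

For a drift $b$, let $\E^b$ denote integration over paths of $\mathrm dX=b\dd t+\sqrt2\dd W$ on $[s,1]$, started from the measure $u_s\dd x$. Its total mass lies in $[1-2\eta,1]$. Since $u_s\le p(\cdot,s)$, the measure $\E^f$ is dominated by the law of \eqref{eq:sde} on $[s,1]$. Put
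\[
Y_t=\mathbf 1\{X\text{ stays in }B_R\text{ on }[s,t]\}\,\exp\Big(-\int_s^tV(X_{t'},t')\dd t'\Big).
\]
The Feynman-Kac formula gives $w(x,t)\dd x=\E^f[Y_t;X_t\in\mathrm dx]$. Therefore
\begin{equation}\label{eq:FK}
\Err(q,t)\le2\eta+\E^f[1-Y_t]\le2\eta+\E^f[1-Y_1],\qquad s\le t\le1 .
\end{equation}

\section{Proofs of the propositions in Section~\ref{sec:time}}

\subsection{Proof of Proposition~\ref{prop:switch}}\label{app:switch}

\begin{proof}
(i) Let $m(t)=\phi(\log t/\log s)$. Then $m=0$ for $t\le s^2$, $m=1$ for $t\ge s$, and $|m'|\le C/(t\log(1/s))$. Write $p_1=p(\cdot,\cdot|x_1)$ and set $q=(1-m)p+mp_1$. This density is admissible and $r[q]=m'(p_1-p)$. By \eqref{eq:gauss},
\[
\int|r[q]|^2q^\kappa\dd x\le2|m'|^2\|p+p_1\|_\infty^{1+\kappa}\le C|m'|^2t^{-(1+\kappa)d/2}.
\]
Since $\alpha\ge1$, the loss is at most $C\log^{-2}(1/s)\int_{s^2}^st^{-1}\dd t=C/\log(1/s)$.

Solutions of \eqref{eq:sde} from $x_0$ and $x_1$ with the same noise stay at distance at least $e^{-C_f}|x_1-x_0|$. Hence the total variation distance between $p(\cdot,1)$ and $p_1(\cdot,1)$ tends to one as $|x_1|\to\infty$. This proves instability.

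(ii) Select $K$ layers that update the last coordinate. In the $j$th of them take $\mathsf s=0$ and $e^\zeta=K^{-3/4}$, and let $\mathsf q$ equal $e^j$ in that coordinate and zero in the others. Set the outputs of all remaining layers to zero. With $\mathbf e_d$ the last unit vector,
\[
q_K(x,t)=\Gamma_t\big(x-x_0+\mu(t)\mathbf e_d\big),\qquad \mu(t)=K^{-3/4}\sum_{j=1}^K\tanh(e^jt).
\]
We have $r[q_K]=\mu'\partial_dq_K$ and $\int|\partial_d\Gamma_t|^2\Gamma_t^\kappa\dd x=c\,t^{-(1+\kappa)d/2-1}$. Thus $\cL_{\kappa,2}(q_K)=c\int_0^1t\mu'(t)^2\dd t$. The sum $\sum_{j\in\mathbb Z}e^jt/\cosh^2(e^jt)$ is continuous and periodic in $\log t$, hence bounded. It follows that $0\le t\mu'\le CK^{-3/4}$ and
\[
\cL_{\kappa,2}(q_K)\le CK^{-3/4}\mu(1)\le CK^{-1/2}.
\]
For fixed $t>0$ we have $\mu(t)\sim K^{1/4}\to\infty$, so $\Err(q_K,t)\to1$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:finite}}\label{app:finite}

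\begin{proof}
Let $\mathcal P$ be the class of smooth functions on $\R^d\times[0,1]$ whose derivatives of every order, including order zero, grow at most polynomially in $x$. Each layer \eqref{eq:layer} has the form $T=x+tv$ with $v\in\mathcal P$. Its Jacobian determinant lies between two positive constants, and $|x|\le C(1+|T(x,t)|)$. These properties are preserved by composition and by translation, so we may assume $x_0=0$.

The base $\hat p$ has mean $tm(t)$ and covariance $2tS(t)$, where $m$ and $S$ are smooth on $[0,1]$, $S$ is positive definite, and $S(0)=I$. With $\tilde v=v-m$, we obtain $q=\Gamma_te^\psi$, where
\[
\psi=-\frac14x^\top\frac{S^{-1}-I}{t}x-\frac12x^\top S^{-1}\tilde v-\frac t4\tilde v^\top S^{-1}\tilde v-\frac12\log\det S+\log\det\nabla T .
\]
Thus $\psi\in\mathcal P$ and $\psi(0,0)=0$, which gives \eqref{eq:adm}. Direct differentiation yields
\[
\frac{r[q]}q=\partial_t\psi-\Delta\psi-|\nabla\psi|^2+f\cdot\nabla\psi+\nabla\cdot f+\frac xt\cdot\Big(\nabla\psi-\frac f2\Big).
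\]
Hence $|r[q]/q|\le C(1+|x|/t)(1+|x|)^n$ for some $n$.

If $\xi$ has density $q(\cdot,t)$, then $z=T(\xi,t)$ has density $\hat p(\cdot,t)$, and $|\xi|\le|z|+Ct(1+|z|)^{n'}$ for some $n'$. All moments of $\xi/\sqrt t$ are therefore bounded, and $\int(r[q]/q)^2q\dd x\le C/t$. Finally $q\le Ct^{-d/2}$, and multiplication by $\|q(\cdot,t)\|_\infty^{1+\kappa}$ gives the claim.
\end{proof}

\section{Proof of Proposition~\ref{prop:wall}}\label{app:wall}

\begin{lemma}\label{lem:wall}
Let $\kappa\ge1$ and $\alpha,\alpha'\in\R$. Let $D$ be a smooth bounded domain and $\Omega$ an open set with $x_0\in\Omega$ and $\overline\Omega\subset D$. For each $\eta\in(0,1)$ there is an admissible $q$ such that
\[
\cL^\Omega_{0,\alpha}(q)+\cL_{\kappa,\alpha'}(q)\le\eta,\qquad\Err(q,t)\ge\PP(\tau_D\le t)-\eta\quad\text{for }\eta\le t\le1 .
\]
\end{lemma}

\begin{proof}
We use three parameters $s<\eta/3$, $\delta$ and $n$, chosen in this order. Constants $C_s$ may depend on $s$ but not on $\delta$.

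\emph{Step 1: rounding the wall.} Let $v\le p$ be the density of the diffusion killed at $\partial D$, extended by zero. It is smooth on $\overline D\times[s,1]$. By Hopf's lemma, $\operatorname{dist}(x,\partial D)\le C_sv$ there. Thus the subset of $D\times[s,1]$ where $v\le z$ has measure at most $C_sz$. Summing over dyadic levels gives
\begin{equation}\label{eq:levels}
\iint_{S_\delta}\frac{\mathrm dx\dd t}{v}\le C_s\log\frac1\delta,\qquad S_\delta=\{(x,t):s\le t\le1,\ \delta^2\le v\le\delta\},\quad\delta<\tfrac12 .
\end{equation}
Define $\Phi$ by $\Phi(0)=0$ and $\Phi'(z)=\phi(\log z/\log\delta)$. Then $\Phi=0$ on $[0,\delta^2]$, $\Phi'=1$ on $[\delta,\infty)$, and
\[
0\le\Phi(z)\le z,\qquad z-\Phi(z)\le\delta,\qquad|\Phi(z)-z\Phi'(z)|\le\delta,\qquad|\Phi''(z)|\le\frac C{z\log(1/\delta)} .
\]
The function $\Phi(v)$ is smooth on $\R^d\times[s,1]$, and
\[
r[\Phi(v)]=-\Phi''(v)|\nabla v|^2+(\nabla\cdot f)\big(\Phi(v)-v\Phi'(v)\big).
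\]
The second term is $O(\delta)$ and is supported in $\overline D$. The first is supported in $S_\delta$, and \eqref{eq:levels} gives
\begin{equation}\label{eq:capacity}
\iint_{S_\delta}\big(\Phi''(v)|\nabla v|^2\big)^2\,v\dd x\dd t\le\frac{C_s}{\log(1/\delta)} .
\end{equation}

\emph{Step 2: switching the wall on.} Fix $\xi\in C_c^\infty(D)$ with $0\le\xi\le1$ and $\xi=1$ near $x_0$. Call a quantity negligible if it is $O(s^j)$ for every $j$. For $s\le t\le3s$, the quantities
\[
\|(1-\xi)p\|_{L^2},\qquad\|r[\xi p]\|_{L^2},\qquad\|\xi p-v\|_{L^2}
\]
are negligible. The first bound follows from \eqref{eq:gauss}. The second follows from \eqref{eq:gauss} and interior gradient estimates on $\operatorname{supp}\nabla\xi$. For the third, write $\xi p-v=\xi(p-v)-(1-\xi)v$ and use $v\le p$. On $\operatorname{supp}\xi$, apply \eqref{eq:gauss} to the identity $(p-v)(x,t)=\E[p(x,t-\tau_D|X_{\tau_D});\tau_D<t]$.

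Let $m_1(t)=\phi(t/s)$, $m_3(t)=1-\phi(t/s-1)$ and $m_2=1-m_1-m_3$. These functions form a partition of unity. Set
\[
U=m_1p+m_2\,\xi p+m_3\Phi(v).
\]
Then $0\le U\le p$, with $U=p$ for $t\le s$ and $U=\Phi(v)$ for $t\ge3s$. Moreover,
\[
r[U]=m_1'(1-\xi)p+m_3'\big(\Phi(v)-\xi p\big)+m_2\,r[\xi p]+m_3\,r[\Phi(v)] .
\]
Hence $r[U]=-m_3\Phi''(v)|\nabla v|^2+\tilde r$, where $\tilde r$ vanishes for $t\le s$ and its space-time $L^2$ norm is at most a negligible quantity plus $C_s\delta$.

For small $\delta$, the set $S_\delta$ does not meet $(\overline\Omega\cup\operatorname{supp}\xi)\times[s,1]$. The first term of $r[U]$ then does not contribute to $\cL^\Omega_{0,\alpha}$. Where it is nonzero we have $U\le v\le1$, so $U^\kappa\le v$ and \eqref{eq:capacity} applies. On $[s,1]$, the time weights and $U^\kappa$ are bounded by $Cs^{-C}$. Choosing first $s$ and then $\delta$ small, we obtain $\cL^\Omega_{0,\alpha}(U)+\cL_{\kappa,\alpha'}(U)\le\eta/2$.

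\emph{Step 3: restoring the mass.} The function $\ell(t)=1-\int U\dd x$ is smooth, takes values in $[0,1]$, and vanishes for $t\le s$. If $\ell(t)=0$, then $U(\cdot,t)=p(\cdot,t)>0$. Thus $q=U+\ell(t)\Gamma_n(x)$ is admissible.

As $n\to\infty$, we have $\|\Gamma_n\|_\infty\to0$. Also $\|r[\ell\Gamma_n]\|_{L^2}=O(n^{-d/4})$, because $\nabla f$ is bounded and $|f\cdot\nabla\Gamma_n|\le C(1+|x|^2/n)\Gamma_n$. Since $r[U]\in L^2$ and $U$ is bounded for $t\ge s$, the losses of $q$ converge to those of $U$. For $t\ge3s$,
\[
\int\min(p,q)\dd x\le\int v\dd x+\int\min(p,\Gamma_n)\dd x=\PP(\tau_D>t)+o(1).
\]
The last term tends to zero uniformly in $t$, because the laws $p(\cdot,t)$ are tight. A large $n$ completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:wall}]
For (i), apply Lemma~\ref{lem:wall} with $\eta\to0$ and with balls $D$ shrinking to $x_0$.

For the lower bound in (ii), take smooth domains $D_j\supset\overline\Omega$ shrinking to $\overline\Omega$. The convex set $\Omega$ has a supporting hyperplane at $X_{\tau_\Omega}$. By the strong Markov property, the diffusion almost surely crosses it immediately after $\tau_\Omega$. Hence, on $\{\tau_\Omega<t\}$, almost surely $\tau_{D_j}\le t$ for large $j$. Moreover $\PP(\tau_\Omega=t)\le\PP(X_t\in\partial\Omega)=0$. Thus $\liminf_j\PP(\tau_{D_j}\le t)\ge\PP(\tau_\Omega\le t)$, and Lemma~\ref{lem:wall} gives the lower bound.

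For the upper bound, use the data of Appendix~\ref{app:killing} with $\Omega\subset B_R$. Choose $\nu\in(0,1/2)$ with $\alpha+\nu d<1$. For $\Lambda>0$, put
\[
Q=\{(x,t'):x\in\Omega,\ s\le t'\le1,\ |x|<\Lambda t'^{1/2-\nu}\}.
\]
If the graph of the path stays in $Q$ on $[s,t]$, then $1-Y_t=\int_s^tV(X_{t'},t')Y_{t'}\dd t'$. So \eqref{eq:FK} gives
\[
\Err(q,t)\le2\eta+\PP(\tau_\Omega\le t)+\PP\Big(\sup_{0<t'\le1}t'^{\nu-1/2}|X_{t'}|\ge\Lambda\Big)+\iint_QVw .
\]
By $w\le q$ and the Cauchy-Schwarz inequality,
\[
\iint_QVw\le\big(\cL^\Omega_{0,\alpha}(q)+\eta\big)^{1/2}\Big(C\Lambda^d\int_0^1t'^{-\alpha-\nu d}\dd t'\Big)^{1/2}.
\]
Let $\eta\to0$, then let the loss tend to zero, and finally let $\Lambda\to\infty$. The second probability tends to zero because paths are H\"older continuous of order $1/2-\nu$. Only $\cL^\Omega_{0,\alpha}$ was used, which also proves the last assertion of (ii).
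\end{proof}

\section{Proof of Proposition~\ref{prop:stable}}\label{app:stable}

\subsection{The mass killed by a potential}

\begin{lemma}\label{lem:heat}
Let $0<k<1$, $\alpha<1$ and $0<\varepsilon<1$. Let $a_0\ge2$, $R=a_0+1$, $\lambda=e^{-a_0^2/4}$ and $0<s<1$. Suppose that $h_0\in C_c^\infty(\R^d)$ is nonzero, $0\le h_0\le1$, and $u_s=\Gamma_s\,h_0(\cdot/\sqrt s)$ is supported in $B_R$. Let $V\ge0$ be smooth on $\overline B_R\times[s,1]$, and let $u$ solve
\[
\partial_tu=\Delta u-Vu\ \text{ in }B_R\times(s,1],\qquad u|_{\partial B_R}=0,\qquad u(\cdot,s)=u_s .
\]
Then, with $C=C(d,k,\alpha,\varepsilon)$,
\[
1-\int_{B_R}u(x,1)\dd x\le C\big(I(h_0)+\lambda^{1-\varepsilon}+\lambda^{-1-k}J\big),\qquad J=\int_s^1t^{(1+k)\frac d2+\alpha}\int_{B_R}V^2u^{2+k}\dd x\dd t .
\]
\end{lemma}

\begin{proof}
\emph{Step 1: self-similar variables.} The maximum principle gives $0<u\le\Gamma_t$ in $B_R\times(s,1]$. Put
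\[
y=x/\sqrt t,\qquad\sigma=\log t,\qquad h(y,\sigma)=u/\Gamma_t\in(0,1],\qquad\rho=tVh .
\]
Then
\begin{equation}\label{eq:h}
\partial_\sigma h=\mathcal Ah-\rho,\qquad\mathcal A=\Delta-\tfrac12y\cdot\nabla,\qquad J=\int_{\log s}^0e^{(\alpha-1)\sigma}\int\rho^2h^k\gamma^{2+k}\dd y\dd\sigma .
\end{equation}
Write $\av g=\int g\gamma\dd y$. Then $\av{g_1\mathcal Ag_2}=-\av{\nabla g_1\cdot\nabla g_2}$ if one factor has compact support.

Let $\nu=\min\{1/4,(1-\alpha)/2\}$. For $\sigma\le0$, define
\[
a(\sigma)=(a_0^2-4\nu\sigma)^{1/2},\qquad\lambda_\sigma=e^{-a(\sigma)^2/4}=\lambda e^{\nu\sigma},\qquad\chi=\phi\big(|y|-a(\sigma)+2\big),\qquad\omega=\chi^4 .
\]
The cutoff $\chi$ equals one for $|y|\le a-1$ and vanishes for $|y|\ge a$. It satisfies $|\nabla\chi|\le C$ and $\partial_\sigma\chi\le0$. Its support lies inside the domain of $h$, since $ta^2\le a_0^2+t\log(1/t)<R^2$.

\emph{Step 2: the energy inequality.} Set
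\[
N=|\nabla h|^2,\qquad H=\mathcal Ah,\qquad Z=\big(|\nabla^2h|^2+H^2+N^2/h^2\big)^{1/2},\qquad E(\sigma)=\av{\omega h^kN},
\]
where $|\nabla^2h|$ is the Frobenius norm. Differentiate $E$, integrate by parts once, and use $\partial_\sigma\omega\le0$. This gives
\begin{equation}\label{eq:E1}
E'\le-\av{\big(2\omega h^kH+k\omega h^{k-1}N+2h^k\nabla\omega\cdot\nabla h\big)(H-\rho)} .
\end{equation}
The term $P=k\av{\omega h^{k-1}NH}$ has no evident sign. To compute it, multiply Bochner's identity
\[
\mathcal AN=2|\nabla^2h|^2+N+2\nabla h\cdot\nabla H
\]
by $\omega h^k$. Integration by parts gives
\begin{align*}
\av{\omega h^k\mathcal AN}&=P-k(1-k)\av{\omega h^{k-2}N^2}+k\av{h^{k-1}N\,\nabla\omega\cdot\nabla h}-\av{h^k\nabla\omega\cdot\nabla N},\\
2\av{\omega h^k\nabla h\cdot\nabla H}&=-2P-2\av{\omega h^kH^2}-2\av{h^kH\,\nabla\omega\cdot\nabla h}.
\end{align*}
Consequently,
\begin{equation}\label{eq:P}
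3P=E+\av{\omega h^k\Big(2|\nabla^2h|^2-2H^2+k(1-k)\frac{N^2}{h^2}\Big)}+\av{h^k\nabla\omega\cdot\Big(\nabla N-k\frac Nh\nabla h-2H\nabla h\Big)} .
\end{equation}
The last vector in parentheses has length at most $CZ|\nabla h|$. Substituting \eqref{eq:P} into \eqref{eq:E1}, we find
\begin{equation}\label{eq:E2}
E'+\frac E3+\frac13\av{\omega h^k\Big(2|\nabla^2h|^2+4H^2+k(1-k)\frac{N^2}{h^2}\Big)}\le C\av{\omega h^kZ\rho}+C\av{h^k|\nabla\omega||\nabla h|(Z+\rho)} .
\end{equation}
The last term on the left is at least $\frac{k(1-k)}3\av{h^k(\chi^2Z)^2}$. This is where $0<k<1$ is needed.

Since $|\nabla h|^2\le hZ\le Z$, for every $\delta>0$ we have
\[
|\nabla\omega||\nabla h|\le4\chi^2(\chi^2Z)^{1/2}|\nabla\chi|\le\chi^2\big(\delta\chi^2Z+4\delta^{-1}|\nabla\chi|^2\big).
\]
The right side of \eqref{eq:E2} is thus at most
\[
C\av{h^k(\chi^2Z)(\chi^2\rho)}+C\av{h^k\big(\delta\chi^2Z+4\delta^{-1}|\nabla\chi|^2\big)\big(\chi^2Z+\chi^2\rho\big)} .
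\]
Take $\delta$ small in terms of $k$, and absorb the factors $\chi^2Z$ by Young's inequality. Since $h\le1$, we obtain
\begin{equation}\label{eq:E3}
E'+\tfrac13E\le C\av{\omega h^k\rho^2}+C\av{|\nabla\chi|^4}.
\end{equation}

\emph{Step 3: the lost mass.} Let $M(\sigma)=\av{\omega(1-h^3)}$. The cube supplies the powers of $h$ needed to compare $M'$ with $E$ and $J$. By \eqref{eq:h}, $\partial_\sigma\omega\le0$ and $h^2\le h\le h^k$,
\[
M'\le6\av{\omega hN}+3\av{h^2\nabla\omega\cdot\nabla h}+3\av{\omega h^2\rho}\le12E+6\av{|\nabla\chi|^2}+3\av{\omega h^2\rho}.
\]
Adding $36$ times \eqref{eq:E3} cancels the term $12E$:
\begin{equation}\label{eq:ME}
(M+36E)'\le C\av{\omega h^k\rho^2}+3\av{\omega h^2\rho}+C\av{\mathbf 1_{|y|\ge a-1}} .
\end{equation}
Put $j(\sigma)=\int_{|y|\le a}\rho^2h^k\gamma^{2+k}\dd y$. On $\{|y|\le a\}$ we have $\gamma\ge(4\pi)^{-d/2}\lambda_\sigma$, and therefore
\[
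h^k\rho^2\gamma\le C\lambda_\sigma^{-1-k}\rho^2h^k\gamma^{2+k},\qquad
h^2\rho\gamma\le\big(\rho h^{k/2}\gamma^{1+k/2}\big)\gamma^{-k/2}\le\lambda_\sigma^{-1-k}\rho^2h^k\gamma^{2+k}+C\lambda_\sigma .
\]
Both $a^d\lambda_\sigma$ and $\av{\mathbf 1_{|y|\ge a-1}}$ are at most $C\lambda_\sigma^{1-\varepsilon}$. Since $(1+k)\nu\le1-\alpha$ and $\sigma\le0$, inequality \eqref{eq:ME} becomes
\[
(M+36E)'\le C\lambda^{-1-k}e^{(\alpha-1)\sigma}j(\sigma)+C\lambda^{1-\varepsilon}e^{(1-\varepsilon)\nu\sigma}.
\]
The function $M+36E$ is continuous up to $\sigma=\log s$, where it is at most $36I(h_0)$. Integrating and using \eqref{eq:h}, we get $M(0)\le C(I(h_0)+\lambda^{1-\varepsilon}+\lambda^{-1-k}J)$. Finally, at $\sigma=0$,
\[
1-\int u(x,1)\dd x\le\av{1-\omega}+\av{\omega(1-h)}\le C\lambda^{1-\varepsilon}+M(0).\qedhere
\]
\end{proof}

\subsection{General drifts}

\begin{proof}[Proof of \eqref{eq:stable}]
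Write $L=\cL_{\kappa,\alpha}(q)$. Since $\Err\le1$, we may assume that $L$ is small. Fix $k\in(\kappa,1)$ and put $\varepsilon=(k-\kappa)/(2+k)$, so that $(2+k)(1-\varepsilon)=2+\kappa$. Let $a_0,R,\lambda$ be as in Lemma~\ref{lem:heat}. Take $h_0,s,V,w,Y$ from Appendix~\ref{app:killing}, and let $u$ be the solution in Lemma~\ref{lem:heat} with these data. Then $u(x,t)\dd x=\E^0[Y_t;X_t\in\mathrm dx]$.

For $R'\ge1$, let $f_{R'}$ be a smooth compactly supported drift that equals $f$ on $B_{R'}$ and is bounded by $F_{R'}=1+\sup_{B_{R'+1}}|f|$. For a bounded drift $b$, the Girsanov density of $\E^b$ with respect to $\E^0$ up to time $t$ is
\[
G^b_t=\exp\Big(\frac12\int_s^tb\cdot\mathrm dX-\frac14\int_s^t|b|^2\dd t'\Big).
\]

\emph{Step 1: removing the drift.} Let $c=(1-\varepsilon)/\varepsilon$. The stochastic integrals cancel in the product
\[
(G_t^{f_R})^{1-\varepsilon}(G_t^{-cf_R})^\varepsilon=\exp\Big(-\frac c4\int_s^t|f_R|^2\dd t'\Big).
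\]
Since $0\le Y_t\le1$, it follows that $Y_t\le e^{cF_R^2/4}(Y_tG_t^{f_R})^{1-\varepsilon}(G_t^{-cf_R})^\varepsilon$. H\"older's inequality, conditionally on $X_t$, gives
\[
u\le e^{cF_R^2/4}\,w^{1-\varepsilon}\,\tilde p^{\,\varepsilon},
\]
where $\tilde p(\cdot,t)$ is the density of $X_t$ under $\E^{-cf_R}$.

Because $u_s\le\Gamma_s$, the density $\tilde p$ is dominated by the transition PDF from time zero for the drift $-cf_R\mathbf 1_{t\ge s}$. By \eqref{eq:aronson}, $\tilde p\le CF_R^dt^{-d/2}$. Using $w\le q$ and $F_R\ge1$, we conclude that
\[
u^{2+k}\le e^{CF_R^2}\,t^{-(k-\kappa)d/2}\,q^{2+\kappa}.
\]
This power of $t$ is exactly the ratio of the time weights in $L$ and $J$. Therefore
\begin{equation}\label{eq:JL}
J\le e^{CF_R^2}(L+\eta).
\end{equation}

\emph{Step 2: restoring the drift.} Let $1\le R_0\le R$. The measures $\E^f$ and $\E^{f_{R_0}}$ agree on paths that stay in $B_{R_0}$. Moreover $\E^0[(G_1^{f_{R_0}})^{1/\varepsilon}]\le e^{CF_{R_0}^2}$. By H\"older's inequality and $0\le1-Y_1\le1$,
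\[
\E^f[1-Y_1]\le\PP\Big(\sup_{t\le1}|X_t|\ge R_0\Big)+e^{CF_{R_0}^2}\big(\E^0[1-Y_1]\big)^{1-\varepsilon}.
\]
We have $\E^0[1-Y_1]\le1-\int u(x,1)\dd x$. Combine this with \eqref{eq:FK}, Lemma~\ref{lem:heat} and \eqref{eq:JL}. The constants do not depend on $s$ or $\eta$, so letting $\eta\to0$ yields
\begin{equation}\label{eq:master}
\sup_{0<t\le1}\Err(q,t)\le\PP\Big(\sup_{t\le1}|X_t|\ge R_0\Big)+e^{CF_{R_0}^2}\Big(\lambda^{1-\varepsilon}+e^{CF_R^2}\lambda^{-1-k}L\Big)^{1-\varepsilon}.
\end{equation}
This holds for every $\lambda=e^{-(R-1)^2/4}\in(0,e^{-1}]$ and every $R_0\in[1,R]$.

\emph{Step 3: choosing the radii.} Uniformly for initial states in $\Omega_0$, we have $F_{R'}\le CR'$. By Gr\"onwall's inequality and the Gaussian tail of $\sup_{t\le1}|W_t|$, the probability in \eqref{eq:master} is at most $Ce^{-R_0^2/C}$. Take $R_0=\max(1,c_0a_0)$, with $c_0\in(0,1)$ so small that $e^{CF_{R_0}^2}\le C\lambda^{-(1-\varepsilon)^2/2}$. The right side of \eqref{eq:master} is then at most $C\lambda^{c_1}+C\lambda^{-c_2}L^{1-\varepsilon}$ for some $c_1,c_2>0$. Optimizing over $\lambda$ proves \eqref{eq:stable} with some $\theta>0$. Since $\Err\le1$, we may decrease $\theta$ so that $\theta\le1/2$.

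If $f$ is bounded, so are the numbers $F_{R'}$. Take $R_0=R$. The probability in \eqref{eq:master} is at most
\[
\PP\Big(\sqrt2\sup_{t\le1}|W_t|\ge a_0-\|f\|_\infty\Big)\le C\lambda^{1-\varepsilon}.
\]
Choosing $\lambda=L^{1/(2+k)}$, or letting $\lambda\to0$ if $L=0$, gives the exponent $\theta=(1-\varepsilon)^2/(2+k)$. This tends to $1/(2+\kappa)$ as $k\downarrow\kappa$.
\end{proof}

\subsection{Optimality of the exponent}

\begin{proof}
Let $f=0$ and $x_0=0$. Take $z\in\R^d$ with $|z|=n$ large, and put $\lambda=e^{-n^2/4}$. On the two cylinders $|x\pm z|\le1/n$, $1-n^{-2}\le t\le1$, the ratio $\Gamma_t(x)/\lambda$ lies between two positive constants independent of $n$. Fix $0\le\psi\in C_c^\infty(B_1\times(-1,1))$ with $\psi(0,0)>0$. For a small $c>0$ independent of $n$, the function
\[
q=\Gamma_t(x)+c\lambda\Big[\psi\big(n(x+z),n^2(t-1)\big)-\psi\big(n(x-z),n^2(t-1)\big)\Big]
\]
is admissible, and $\Err(q,1)=c'\lambda n^{-d}$ with $c'>0$. Its residual is $O(\lambda n^2)$ and is supported on a set of measure $O(n^{-d-2})$, where $q\le C\lambda$. Hence $\cL_{\kappa,\alpha}(q)\le C\lambda^{2+\kappa}n^{2-d}$. Letting $n\to\infty$ rules out \eqref{eq:stable} for $\theta>1/(2+\kappa)$.
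\end{proof}

\section{Proofs of the propositions in Section~\ref{sec:operator}}\label{app:operator}

\begin{proof}[Proof of Proposition~\ref{prop:operator}]
Let $L(x_0)=\cL_{\kappa,\alpha}(q(\cdot,\cdot|x_0))$. By Tonelli's theorem and \eqref{eq:stable}, the left side is at most
\[
C\int_{\Omega_0}L^\theta p_0\dd x_0\le C\|p_0\|_{L^2}\Big(\int_{\Omega_0}L^{2\theta}\dd x_0\Big)^{1/2}.
\]
Since $2\theta\le1$ and $\Omega_0$ is bounded, Jensen's inequality gives the claim.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:conditional}]
Write $L=\cL_{1,2}(q)$ and assume $L<1$. For $\delta>0$, put $g=(q-p-\delta e^{dC_ft})_+$. Since $|\nabla\cdot f|\le dC_f$, we have $r[\delta e^{dC_ft}]\ge0$. Kato's inequality gives $r[g]\le|r[q]|\mathbf 1_{q>\delta}$ in the sense of distributions.

Test this inequality with $\phi(|x|/n)$. The cutoff terms vanish as $n\to\infty$, because $0\le g\le q$ and $f$ grows at most linearly. We also have $\int_{q>\delta}q^{-1}\dd x\le\delta^{-2}$. For $0<s\le t\le1$, the Cauchy-Schwarz inequality therefore yields
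\[
\int g(x,t)\dd x\le\Err(q,s)+\delta^{-1}\int_s^1\Big(\int|r[q]|^2q\dd x\Big)^{1/2}\mathrm dt'\le M_0\sqrt s+\delta^{-1}s^{-(d+1)/2}L^{1/2}.
\]
Splitting $\Err(q,t)=\int(q-p)_+\dd x$ at $|x|=R$, we obtain
\[
\Err(q,t)\le M_0\sqrt s+\delta^{-1}s^{-(d+1)/2}L^{1/2}+C\delta R^d+M_0R^{-2}.
\]
By hypothesis, this also holds for $t<s$. For $\eta\in(0,1)$, choose $s=\eta^2$, $R=\eta^{-1/2}$ and $\delta=\eta^{1+d/2}$. The bound becomes $C\eta+\eta^{-2-3d/2}L^{1/2}$. Take $\eta=L^{1/(3d+6)}$, or let $\eta\to0$ if $L=0$.
\end{proof}

\end{document}
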